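\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\lump}[3]{\langle #1,#2\rangle_{#3}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Shift Theorem for Additive Multigrid in Discrete Fractional Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interface conditions in multiphysics problems call for preconditioners for positive and negative powers of the Laplacian. Additive multigrid is known to give a uniform isomorphism from discrete $H^{-s}$ to discrete $H^{s}$ for $0\le s\le1$. For linear elements on nested quasi-uniform meshes, we prove that an additive operator with lumped mass smoothing is a uniform isomorphism from $H^{\beta-s}$ to $H^{\beta+s}$ for all $|\beta|\le 1-s$. The constants are independent of $s$, $\beta$ and the number of levels. The same formula works for negative $s$, on compact subsets of $|s|+|\beta|<1$. One diagonal scaling per level suffices under midpoint refinement in one and two dimensions. On general hierarchies, in any dimension, a bounded number of smoothing steps suffices. As a consequence, the product construction of B{\ae}rland, Kuchta and Mardal, built from this operator, is uniformly optimal for $-1\le s\le0$. For their original smoother, we prove the regularity hypothesis behind that construction on uniform meshes in one and two dimensions, and show by an example that it can fail otherwise.
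\end{abstract}
\maketitle

\section{Introduction}

When two physical models meet at an interface $\Gamma$, the coupling is often enforced by a Lagrange multiplier. The simplest instance is a Poisson equation with a prescribed trace,
\[
\begin{pmatrix} -\Delta & \operatorname{tr}^*\\ \operatorname{tr} & 0\end{pmatrix}
\begin{pmatrix} u\\ \lambda\end{pmatrix}
=\begin{pmatrix} f\\ g\end{pmatrix}.
\]
Here $\lambda$ lies in $H^{-1/2}(\Gamma)$, whereas mixed formulations lead to $H^{1/2}(\Gamma)$. A block diagonal preconditioner in the sense of \cite{MW} therefore needs a cheap substitute for $A_h^{-s}$, where $A_h$ is a discrete Laplacian, usually in one or two dimensions, and $s$ can have either sign.

For $s\in[0,1]$, B{\ae}rland, Kuchta and Mardal \cite{BKM} proposed an additive multigrid operator $\hat B_h^s$ of BPX type \cite{BPX} with a fractional Jacobi smoother. Their main result \cite[Theorem 4.1]{BKM} bounds the condition number of $\hat B^s_hA^s_h$ by a multiple of the number of levels $J$, assuming elliptic regularity. For $s<0$ they use the product $\hat B_h^tA_h\hat B_h^t$ with $t=(1+s)/2$. Spectral equivalence is not preserved under products, so their theorem does not cover this operator. What is needed for a preconditioner $B^s_h$ is a \emph{shift estimate}
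\begin{equation}\label{eq:shift-intro}
\norm{B_h^sv}_{\beta+s,h}\simeq\norm{v}_{\beta-s,h},\qquad\text{where }\norm{v}_{\rho,h}=\norm{A_h^{\rho/2}v}.
\end{equation}
Spectral equivalence is the case $\beta=0$, while the product needs the extreme case in which the left-hand norm is that of $H^1$. In \cite[(5.7)]{BKM} such an estimate, with a loss of a factor $J$, is taken as a hypothesis.

The case $\beta=0$ is by now well understood. Borthagaray, Nochetto, Wu and Xu \cite{BNWX} damped the coarse levels and obtained condition numbers bounded uniformly in both $J$ and $s\in(0,1)$, on quasi-uniform and on graded bisection meshes. Additive and multiplicative methods on adaptive meshes are analyzed in \cite{FMP,FHMP}. For negative order there are optimal preconditioners of other forms. Bramble, Pasciak and Vassilevski \cite{BPV} use squared differences of quasi-interpolants, and locally refined meshes are treated in \cite{SvV,Fuhrer}. An auxiliary space method is proposed in \cite{Baerland}, and rational approximation is used in \cite{BHKMZ}. These works concern spectral equivalence. We know of no earlier proof of \eqref{eq:shift-intro} up to $H^1$ for an additive method with diagonal smoothers. It cannot be deduced from spectral equivalence, as Proposition \ref{prop:counter} shows. A similar difficulty is familiar for wavelet frame operators, cf.\ \cite{BL}.

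The operator studied here is
\begin{equation}\label{eq:B-intro}
B_h^s=A_1^{-s}Q_1+\sum_{k=2}^Jh_k^{2s}\,(C_k-C_{k-1}),\qquad
C_kf=\sum_i\frac{(f,\phi_k^i)}{(1,\phi_k^i)}\,\phi_k^i ,
\end{equation}
where $\phi^i_k$ are the hat functions on level $k$, $h_k$ is the mesh size, and the first term is a coarse solve. It is an ordinary additive method with one diagonal scaling per level. For $s\ge0$ its level weights are those of \cite{BNWX}, and the operators $C_k$ are the ones used in \cite{BPV}. The differences $C_k-C_{k-1}$ are positive semi-definite, a type of property that also underlies the spline tight frames of \cite{CHS}.

Our main result, Theorem \ref{thm:main}, is stated for linear elements on nested quasi-uniform meshes and assumes no elliptic regularity. It has three parts.
\begin{enumerate}[(i)]
\item On every such hierarchy, the condition number of $B_h^sA_h^s$ is at most a multiple of $\min\{J,(1+s)^{-1}\}$ for $s\in[-1,1]$. For $s\geq0$ this is essentially contained in \cite{BNWX}. For $s<0$ it shows that a direct additive method works, once the coarse levels are given negative weights.
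\item Under midpoint refinement of a possibly unstructured mesh in one or two dimensions, \eqref{eq:shift-intro} holds uniformly for $0\le s\le1$ and $|\beta|\le1-s$. For $s<0$ it holds uniformly on $|s|+|\beta|\le1-\eps$, for each $\eps>0$.
\item On every hierarchy and in every dimension, the conclusion of (ii) holds if the diagonal scaling is replaced by a sufficiently large, but fixed, number of Jacobi steps.
\end{enumerate}
It follows that the product construction, built from this operator, is optimal on the closed interval $-1\le s\le0$. We also settle the hypothesis of \cite{BKM} for their own smoother. It is true on uniform meshes in one and two dimensions, where we find the exact order of the condition number. It is false for $-1<s<-\frac12$ on an interval whose coarsest mesh has two elements of lengths $1$ and $2$.

If the $C_k$ were exact $L^2$-projections, \eqref{eq:shift-intro} would be immediate, and (iii) is a perturbation of that case. In (ii) there is no small parameter. We use instead that midpoint refinement divides the mass lumping error by exactly four. This yields a quadratic quantity that decays from level to level at an explicit rate, and hence a decay estimate for the \emph{inverse} of the preconditioner.

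Section \ref{sec:prelim} fixes the notation. Section \ref{sec:abstract} proves the shift estimate in an abstract multilevel setting, and Section \ref{sec:main} applies it to the fractional Laplacian. Product preconditioners are the subject of Section \ref{sec:negative}, and Section \ref{sec:impl} gives the matrix form of the method.

\section{Notation and preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\mathbb{R}^n$ is a bounded polyhedral Lipschitz domain, and $(\cdot,\cdot)$ and $\norm{\cdot}$ are the inner product and norm of $L^2(\Omega)$. For symmetric operators on a finite-dimensional space, $X\le Y$ means that $Y-X$ is positive semi-definite. If $X$ and $Y$ are symmetric positive definite (SPD), then $K(XY)$ is the ratio of the extreme eigenvalues of $XY$. The L\"owner--Heinz inequality \cite{Kato}, combined with inversion, gives
\begin{equation}\label{eq:LH}
c^{-1}X\le Y\le cX\quad\Longrightarrow\quad c^{-1}X^\rho\le Y^\rho\le cX^\rho,\qquad |\rho|\le1 .
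\end{equation}

\subsection{Mesh hierarchies}
A \emph{hierarchy} is a sequence $\T_1,\dots,\T_J$, $J\ge2$, of nested, conforming, uniformly shape-regular simplicial meshes of $\Omega$, in which all elements of $\T_k$ have diameter uniformly comparable to a number $h_k$, and
\begin{equation}\label{eq:h}
2h_k\le h_{k-1}\le\gamma h_k,\qquad k=2,\dots,J.
\end{equation}
The first inequality can be arranged by omitting levels. We speak of \emph{midpoint refinement} if $n\le2$, $h_{k-1}=2h_k$, and $\T_k$ arises from $\T_{k-1}$ by halving each interval, or by joining the edge midpoints of each triangle. No structure is required of $\T_1$.

The constants in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on $\Omega$, on $\gamma$, and on the shape-regularity and quasi-uniformity constants. Unless we say otherwise, they depend on nothing else. In particular they do not depend on $J$, $h_1$, $s$ or $\beta$.

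\subsection{Discrete fractional Sobolev spaces}
Let $V_k\subset H_0^1(\Omega)$ be the continuous piecewise linear functions on $\T_k$, with nodal basis $\{\phi_k^i\}$, and assume $V_1\ne\{0\}$. Define $A_k:V_k\to V_k$ by $(A_ku,v)=(\nabla u,\nabla v)$. We write $h=h_J$, $V_h=V_J$, $A_h=A_J$ and $\norm{v}_{\rho,h}=\norm{A_h^{\rho/2}v}$.

Let $Q_k$ be the $L^2$-projection of $V_h$ onto $V_k$, put $D_1=Q_1$ and $D_k=Q_k-Q_{k-1}$, and set
\begin{equation}\label{eq:L}
L=A_1Q_1+\sum_{k=2}^Jh_k^{-2}D_k,\qquad |v|_\rho=\norm{L^{\rho/2}v}.
\end{equation}
From finite element theory we use the inverse inequality $A_k\lesssim h_k^{-2}$ and the classical multilevel norm equivalence $L\simeq A_h$; see \cite{Oswald,BY,Xu}. By \eqref{eq:LH},
\begin{equation}\label{eq:norm-eq}
|v|_\rho\simeq\norm{v}_{\rho,h},\qquad v\in V_h,\quad|\rho|\le1 .
\end{equation}

\section{Abstract multilevel theory}\label{sec:abstract}

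In this section $V_1\subset\dots\subset V_J=V$ are arbitrary finite-dimensional spaces with an inner product $(\cdot,\cdot)$. We are given numbers $h_k$ satisfying \eqref{eq:h} and an SPD operator $A_1\lesssim h_1^{-2}$ on $V_1$. We define $Q_k$, $D_k$, $L$ and $|\cdot|_\rho$ as above. Hidden constants depend only on the constants in the assumptions.

Suppose that each $V_k$ carries a second inner product $\lump{\cdot}{\cdot}{k}$, and denote its defect by
\[
d_k(v)=\lump vvk-\norm v^2 .
\]
We always assume that, for some $\mu\in(0,1)$,
\begin{align}
&d_k(v)\le d_{k-1}(v), && v\in V_{k-1},\tag{A.1}\label{A1}\\
&\mu\lump vvk\le\norm v^2\quad\text{and}\quad d_k(v)\simeq h_k^2|v|_1^2, && v\in V_k .\tag{A.2}\label{A2}
\end{align}
For the lower bound in the shift estimate we will need a sharper form of \eqref{A1}:
\begin{equation}
h_{k-1}=2h_k\quad\text{and}\quad d_{k-1}(v)=4d_k(v),\qquad v\in V_{k-1}.\tag{A.3}\label{A3}
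\end{equation}
Define $C_k:V\to V_k$ by $\lump{C_kf}{v}{k}=(f,v)$ for all $v\in V_k$. This operator is symmetric in $(\cdot,\cdot)$, and $C_k=C_kQ_k$. Put $E_k=Q_k-C_k$.

\begin{lemma}\label{lem:C}
We have $\mu Q_k\le C_k\le Q_k$. With $F_k=E_k^{1/2}$, every $f\in V$ satisfies
\begin{equation}\label{eq:F}
d_k(C_kf)\le\norm{F_kf}^2\le\mu^{-1}d_k(C_kf),\qquad\norm{F_kf}^2\le d_k(Q_kf),
\end{equation}
and, for $k\le l$,
\begin{equation}\label{eq:mono}
((C_l-C_k)f,f)=\lump{(C_l-C_k)f}{(C_l-C_k)f}{l}+d_k(C_kf)-d_l(C_kf)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The number $(C_kf,f)$ is the maximum of $2(f,v)-\lump vvk$ over $v\in V_k$. With \eqref{A2} this gives $\mu Q_k\le C_k\le Q_k$, and the choice $v=Q_kf$ gives the last inequality in \eqref{eq:F}. The other two follow from
\[
d_k(C_kf)=(C_kf,f)-\norm{C_kf}^2=(C_kF_kf,F_kf).
\]
Finally, the first term on the right of \eqref{eq:mono} equals $(C_lf,f)-2(C_kf,f)+\lump{C_kf}{C_kf}{l}$, and $\lump{C_kf}{C_kf}{l}=(C_kf,f)-d_k(C_kf)+d_l(C_kf)$. The sign follows from \eqref{A1}.
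\end{proof}

By \eqref{eq:F} and \eqref{A2},
\begin{equation}\label{eq:F1}
\norm{F_kf}^2\lesssim h_k^2\sum_{i\le k}|D_if|_1^2 .
\end{equation}
For $-3\le\sigma\le1$ we have $h_i^{1-\sigma}|D_if|_1\lesssim|D_if|_\sigma$, and therefore
\begin{equation}\label{eq:analysis}
\sum_{k=1}^Jh_k^{-2\sigma}\norm{F_kf}^2\lesssim\sum_{i=1}^J|D_if|_1^2\sum_{k=i}^Jh_k^{2-2\sigma}
\lesssim\min\Big\{J,\frac1{1-\sigma}\Big\}|f|_\sigma^2 .
\end{equation}

We now introduce the additive operator. Let $W_2,\dots,W_J$ be positive weights, let $W_{J+1}=0$, and put $w_k=W_k-W_{k+1}$ for $k\ge2$. On the coarsest level we are given an SPD operator $\Lambda_1$ commuting with $A_1$, and a number $w_1$ with $|w_1|\le W_2$. For convenience we write $W_1=W_2$. Set
\begin{equation}\label{eq:B}
\Lambda=\Lambda_1Q_1+\sum_{k=2}^JW_kD_k,\qquad\E_m=\sum_{k=1}^Jw_kE_k^m\quad(m\ge1),\qquad B=\Lambda-\E_1 .
\end{equation}
Summation by parts puts $B$ in the usual additive form,
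\begin{equation}\label{eq:B-additive}
B=R_1Q_1+\sum_{k=2}^Jw_kC_k,\qquad R_1=\Lambda_1-W_2I-w_1E_1:V_1\to V_1 .
\end{equation}
Our aim is to compare $|Bf|_\rho$ with $|\Lambda f|_\rho$. We do so in two cases, and in each we fix auxiliary numbers $\omega_k$ and $\theta_k$, $1\le k\le J$.

\medskip\noindent
\emph{Case M (monotone weights).} Here $\rho=1$, and we assume
\[
W_2\ge\dots\ge W_J,\qquad\Lambda_1\gtrsim W_2I,\qquad h_j^{-2}W_j\lesssim h_k^{-2}W_k\quad(j\le k).
\]
We put $\omega_k=|w_k|/W_k$ and $\theta_k=(1-\mu\omega_k)^{1/2}$.

\medskip\noindent
\emph{Case P (power weights).} Here $W_k=h_k^{2s}$ for $k\ge2$ and $\Lambda_1=A_1^{-s}$, so that $\Lambda=L^{-s}$. We take $\rho=\beta+s$, where $s\le1$ and $|\beta|\le1+s-\eps$ for some $\eps>0$, and constants may depend on $\eps$. We put $\omega_k=1$ and $\theta_k=r$, where
\[
r=r(s)=\begin{cases}4^{-s},&s\le0,\\ \big(1+\mu(4^s-1)\big)^{-1},&s\ge0.\end{cases}
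\]

\medskip
In both cases $\omega_k\le1$ and $|w_k|\lesssim\omega_kW_k$. We measure the difference between $B$ and $\Lambda$ by
\[
x_k(f)=\omega_k^{1/2}W_kh_k^{-\rho}\norm{F_kf},\qquad[f]^2=\sum_{k=1}^Jx_k(f)^2 .
\]

\begin{lemma}\label{lem:upper}
In both cases, for all $f\in V$ and $m\ge1$,
\[
|\E_mf|_\rho\lesssim(1-\mu)^{m-1}[f]\qquad\text{and}\qquad[f]\lesssim|\Lambda f|_\rho .
\]
\end{lemma}

\begin{proof}
The dual form of \eqref{eq:analysis} with $\sigma=-\rho$ reads
\[
\Big|\sum_kF_ky_k\Big|_\rho^2\lesssim\sum_kh_k^{-2\rho}\norm{y_k}^2,\qquad y_k\in V.
\]
Taking $y_k=w_kE_k^{m-1}F_kf$ and using $\norm{E_k}\le1-\mu$ gives the first estimate. In Case P the second estimate is \eqref{eq:analysis} with $\sigma=\beta-s\le1-\eps$. In Case M we have $\sum_{k\ge i}|w_k|\le2W_i$, so \eqref{eq:F1} yields
\[
[f]^2\lesssim\sum_i|D_if|_1^2\sum_{k\ge i}|w_k|W_k\le2\sum_iW_i^2|D_if|_1^2\lesssim|\Lambda f|_1^2 .
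\]
In the last step we used that $\Lambda_1\gtrsim W_1I$ commutes with $A_1$.
\end{proof}

For the lower bound we must control $B^{-1}$. For $2\le k\le J$, consider the tail
\[
T_k=\sum_{l=k}^Jw_lC_l=W_kC_k+\sum_{l>k}W_l(C_l-C_{l-1}).
\]
By \eqref{eq:mono}, $T_k\ge W_kC_k$ and $T_k\ge(\min_lW_l)C_J$. In particular $T_k$ is SPD on $V$. The next lemma is the main step of the paper.

\begin{lemma}\label{lem:decay}
Assume \eqref{A3}. In both cases, if $2\le j\le k\le J$ and $f\in V$ satisfies $T_jf\in V_j$, then
\[
W_k\norm{F_kf}\lesssim2^{j-k}\Big(\prod_{i=j}^{k-1}\theta_i\Big)W_j\norm{F_jf}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an operator on each level.} For $k\geq2$ define $S_k:V_k\to V_k$ by $S_ku=W_kC_kT_k^{-1}u$. Then $\lump{S_ku}{v}{k}=W_k(T_k^{-1}u,v)$, so $S_k$ is symmetric in $\lump{\cdot}{\cdot}{k}$. We claim that its spectrum lies in $[c_S,1]$ with $c_S\gtrsim1$. With $g=T_k^{-1}u$,
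\[
\lump{S_ku}{S_ku}{k}=W_k^2(C_kg,g)\le W_k(T_kg,g)=\lump{S_ku}{u}{k},
\]
which gives the upper bound. Since $\norm u^4\le(T_ku,u)(T_k^{-1}u,u)$, the lower bound follows from \eqref{A2} once we know that $(T_ku,u)\lesssim W_k\norm u^2$ for $u\in V_k$. If the weights are nonincreasing, then even $T_k\le W_kI$ on $V$. In Case P with $s<0$ we use that, for $u\in V_k$ and $l>k$,
\[
((C_l-C_{l-1})u,u)\le\norm{F_{l-1}u}^2\le d_{l-1}(u)\lesssim4^{k-l}\norm u^2 .
\]
Hence $(T_ku,u)\lesssim W_k\sum_{l\ge k}4^{-(1+s)(l-k)}\norm u^2$, and $1+s\ge\eps$. This proves the claim.

Consequently the quadratic form
\[
G_k(u)=\lump{(I-S_k)u}{u}{k}=\lump uuk-W_k(T_k^{-1}u,u),\qquad u\in V_k,
\]
is nonnegative. Moreover $G_J=0$, because $T_J=W_JC_J$.

\emph{Step 2: passing to the next level.} For $2\le k<J$ let $N_k=I-(w_k/W_k)S_k$. It is positive definite, because $w_k<W_k$. Given $u\in V_k$, put $g=T_k^{-1}u$ and
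\[
u'=T_{k+1}g=u-w_kC_kg=N_ku\in V_k .
\]
By \eqref{A3} we have $\lump{u'}{u'}{k+1}+3d_{k+1}(u')=\lump{u'}{u'}{k}$. Also $u'-W_{k+1}C_kg=(I-S_k)u$. Therefore
\begin{equation}\label{eq:key}
G_{k+1}(u')+3d_{k+1}(u')=\lump{u'}{u'}{k}-W_{k+1}(g,u')=\lump{(I-S_k)u}{N_ku}{k}.
\end{equation}

\emph{Step 3: two bounds.} We show that the spectrum of $N_k$ is bounded by $r_k$, and that $G_k\le\kappa d_k$ on $V_k$, where
\[
r_k=1-\mu\omega_k,\quad\kappa=1\quad\text{in Case M},\qquad
r_k=r,\quad\kappa=\frac{3r}{4-r}\quad\text{in Case P}.
\]
In Case M, $T_k\le W_kI$ gives $\lump{S_ku}{u}{k}\ge\norm u^2\ge\mu\lump uuk$, and both claims follow.

In Case P with $s\le0$, the spectrum of $N_k$ is bounded by $1-w_k/W_k=4^{-s}=r$. If $s\ge0$, then $T_{k+1}\le W_{k+1}I$ and $w_k/W_{k+1}=4^s-1$. In the notation of Step 2,
\[
\lump{N_k^{-1}u'}{u'}{k}=\lump{u'}{u'}{k}+w_k(T_{k+1}^{-1}u',u')\ge\big(1+\mu(4^s-1)\big)\lump{u'}{u'}{k},
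\]
so the spectrum of $N_k$ is again bounded by $r$. For either sign of $s$, we prove $G_k\le\kappa d_k$ by downward induction from $G_J=0$. Every $u'\in V_k$ has the form $N_ku$. Since $N_k$ commutes with $S_k$, \eqref{eq:key} and \eqref{A3} give
\[
G_k(u')\le r\lump{(I-S_k)u}{N_ku}{k}\le r(\kappa+3)d_{k+1}(u')=\tfrac14r(\kappa+3)d_k(u')=\kappa d_k(u').
\]
Note that in both cases $\kappa\lesssim1$ and $r_k\kappa/(\kappa+3)=\theta_k^2/4$.

\emph{Step 4: the decay.} For $k\ge j$ let $u_k=T_kf$. By hypothesis $u_j\in V_j$, and by Step 2 and induction $u_{k+1}=N_ku_k\in V_k$. Put $\Phi_k=G_k(u_k)+3d_k(u_k)$. From \eqref{eq:key} and Step 3,
\begin{equation}\label{eq:Phi}
\Phi_{k+1}\le r_kG_k(u_k)\le r_k\frac{\kappa}{\kappa+3}\,\Phi_k=\frac{\theta_k^2}4\,\Phi_k .
\end{equation}
It remains to identify $\Phi_k$. For $u\in V_k$, Steps 1 and 3 give
\[
d_k(u-S_ku)\le\lump{(I-S_k)^2u}{u}{k}\le G_k(u)\le c_S^{-2}G_k(S_ku)\le\kappa c_S^{-2}d_k(S_ku).
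\]
By the triangle inequality for $d_k^{1/2}$, it follows that $G_k(u)+3d_k(u)\simeq d_k(S_ku)$. Since $S_ku_k=W_kC_kf$, we conclude from \eqref{eq:F} that $\Phi_k\simeq W_k^2\norm{F_kf}^2$. Iterating \eqref{eq:Phi} finishes the proof.
\end{proof}

The admissible shifts in Case P are governed by
\[
\beta_*(s)=1-s-\log_2r(s).
\]
We have $\beta_*(s)=1+s$ for $s\le0$, and $1-s\le\beta_*(s)\le1+s$ for $s\ge0$.

\begin{theorem}\label{thm:abstract}
Assume \eqref{A1}, \eqref{A2}, \eqref{A3} and $B\gtrsim\Lambda$.
\begin{enumerate}[(a)]
\item In Case M, $|Bf|_1\simeq|\Lambda f|_1$ for all $f\in V$.
\item In Case P, if $|\beta|\le\beta_*(s)-\eps$, then $|Bf|_{\beta+s}\simeq|f|_{\beta-s}$ for all $f\in V$, with constants depending on $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts assert that $|Bf|_\rho\simeq|\Lambda f|_\rho$. Lemma \ref{lem:upper} gives $|Bf|_\rho\lesssim|\Lambda f|_\rho$, and also $|\Lambda f|_\rho\lesssim|Bf|_\rho+[f]$. So it suffices to prove
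\begin{equation}\label{eq:goal}
[f]\lesssim|Bf|_\rho .
\end{equation}

In both cases $W_kh_k^2$ is nonincreasing and $W_1h_1^2A_1\lesssim\Lambda_1$. Hence \eqref{eq:F1} gives $W_kE_k\lesssim\Lambda\lesssim B$, and so
\begin{equation}\label{eq:diag}
\norm{F_kB^{-1}F_j}\le\norm{F_kB^{-1/2}}\,\norm{B^{-1/2}F_j}\lesssim(W_jW_k)^{-1/2}.
\end{equation}
Let $\pi_{jk}=\pi_{kj}$ be the product of the $\theta_i$ with $i$ strictly between $j$ and $k$, an empty product being $1$. We claim that
\begin{equation}\label{eq:offdiag}
\norm{F_jB^{-1}F_k}=\norm{F_kB^{-1}F_j}\lesssim W_k^{-1}2^{j-k}\pi_{jk},\qquad j\le k .
\end{equation}
For $k=1$ this is \eqref{eq:diag}. Otherwise let $y\in V$, $z=B^{-1}F_jy$ and $j'=\max\{j,2\}$. Since $Bz\in V_j$, \eqref{eq:B-additive} shows that $T_{j'}z\in V_{j'}$. By \eqref{eq:diag}, $W_{j'}\norm{F_{j'}z}\lesssim\norm y$. Now Lemma \ref{lem:decay} and $\theta_j\le4$ give \eqref{eq:offdiag}.

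Fix $f\in V$ and put $g=\Lambda^{-1}Bf$. Then $Bf=Bg+\E_1g$, that is,
\[
f=g+\sum_jw_j\,B^{-1}F_j\,F_jg .
\]
Applying $F_k$ and using $|w_j|\,\norm{F_jg}\lesssim\omega_j^{1/2}h_j^\rho x_j(g)$, we find
\[
x_k(f)\lesssim x_k(g)+\sum_jZ_{kj}\,x_j(g),\qquad Z_{kj}=(\omega_k\omega_j)^{1/2}\,W_k\,2^{\rho(k-j)}\norm{F_kB^{-1}F_j}.
\]
By Lemma \ref{lem:upper}, $[g]\lesssim|\Lambda g|_\rho=|Bf|_\rho$. Thus \eqref{eq:goal} follows if the matrix $Z$ is bounded on $\ell^2$.

In Case P we have $\pi_{jk}\lesssim r^{|k-j|}$, since $r\ge\frac14$, and $W_k/W_j\simeq4^{s(j-k)}$. Inserting \eqref{eq:offdiag} gives
\[
Z_{kj}\lesssim2^{\beta(k-j)-\beta_*(s)|k-j|}\le2^{-\eps|k-j|},
\]
which proves (b).

In Case M, \eqref{eq:offdiag} gives $Z_{kj}\lesssim(\omega_k\omega_j)^{1/2}\pi_{jk}$. For $j\le k$ this is immediate, and for $j>k$ it follows from the assumption $4^{k-j}W_k/W_j\lesssim1$. Next, $\omega_j\le2\mu^{-1}(1-\theta_j)$. The sums of $(1-\theta_j)\pi_{jk}$ over $j>k$ and over $j<k$ both telescope, and each is at most $1$. Hence
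\[
\sum_j\omega_j\pi_{jk}\le c_\mu:=1+4/\mu\qquad\text{for every }k.
\]
Using this bound twice, together with the Cauchy--Schwarz inequality, we get for $\xi\in\mathbb{R}^J$
\[
\sum_k\omega_k\Big(\sum_j\omega_j^{1/2}\pi_{jk}\xi_j\Big)^2\le c_\mu\sum_k\omega_k\sum_j\pi_{jk}\xi_j^2\le c_\mu^2\sum_j\xi_j^2 .
\]
This proves (a).
\end{proof}

\section{Preconditioner for the discrete fractional Laplacian}\label{sec:main}

We return to the finite element spaces of Section \ref{sec:prelim} and choose the lumped mass inner product
\[
\lump uvk=\sum_i(1,\phi_k^i)\,u(z_k^i)\,v(z_k^i),
\]
where $z_k^i$ are the interior vertices of $\T_k$. Then $C_k$ is the operator in \eqref{eq:B-intro}. For $s\in[-1,1]$ and $m\ge1$ define
\begin{equation}\label{eq:Bsm}
B_{h,m}^s=A_1^{-s}Q_1+\sum_{k=2}^Jh_k^{2s}\big(C_{k,m}-C_{k-1,m}\big),\qquad C_{k,m}=Q_k-E_k^m .
\end{equation}
The superscript on $B$ is a label and not a power. The operator $C_{k,m}$ amounts to $m$ damped Jacobi steps for the mass matrix, and $B_{h,1}^s=B_h^s$. In the notation of \eqref{eq:B},
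\begin{equation}\label{eq:identify}
B_{h,m}^s=L^{-s}-\E_m,\qquad\text{with}\quad W_k=h_k^{2s}\ \ (k\ge2),\quad\Lambda_1=A_1^{-s},\quad w_1=-W_2 .
\end{equation}
The next two lemmas verify the hypotheses of Theorem \ref{thm:abstract}.

\begin{lemma}\label{lem:lumping}
On every hierarchy, \eqref{A1} and \eqref{A2} hold with $\mu=1/(n+2)$. Under midpoint refinement, \eqref{A3} holds as well.
\end{lemma}

\begin{proof}
Let $v$ be linear on a simplex $\tau$, with vertex values $v_0,\dots,v_n$. The contribution of $\tau$ to $\lump vvk$ is $\frac{|\tau|}{n+1}\sum_iv_i^2$, while
\[
\int_\tau v^2=\frac{|\tau|}{(n+1)(n+2)}\Big(\sum_iv_i^2+\Big(\sum_iv_i\Big)^2\Big).
\]
This gives the value of $\mu$. Subtracting, we obtain
\begin{equation}\label{eq:defect}
d_k(v)=\frac1{(n+1)(n+2)}\sum_{\tau\in\T_k}\int_\tau\sum_e(e\cdot\nabla v)^2,
\end{equation}
where $e$ runs through the edge vectors of $\tau$. By shape-regularity and \eqref{eq:norm-eq}, $d_k(v)\simeq h_k^2|v|_1^2$.

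Let $\Pi_k$ be piecewise linear nodal interpolation on $\T_k$, so that $\lump vvk=\int_\Omega\Pi_k(v^2)$. For $v\in V_{k-1}$, convexity on each element gives $v^2\le\Pi_{k-1}(v^2)$. Applying $\Pi_k$ gives $\Pi_k(v^2)\le\Pi_{k-1}(v^2)$, which implies \eqref{A1}.

Under midpoint refinement, the edge vectors of every child are, up to sign, one half of those of its parent. So \eqref{A3} follows from \eqref{eq:defect}.
\end{proof}

\begin{lemma}\label{lem:coercive}
On every hierarchy, $B_h^s\gtrsim L^{-s}$ for all $s\in[-1,1]$.
\end{lemma}

\begin{proof}
Write $B=B_h^s$. By \eqref{eq:mono}, every term in \eqref{eq:B-intro} is positive semi-definite. In particular $B\ge A_1^{-s}Q_1$.

Let $s\ge0$. Then $w_k\ge0$ for $k\ge2$, and $W_2C_1\le W_2Q_1\lesssim A_1^{-s}Q_1\le B$. Hence
\[
B\gtrsim B+W_2C_1=A_1^{-s}Q_1+\sum_{k\ge2}w_kC_k\ge A_1^{-s}Q_1+\mu\sum_{k\ge2}w_kQ_k\ge\mu L^{-s}.
\]

Let $s<0$. Then $w_k<0$ for $k<J$, so $L^{-s}\le B+W_JE_J$ by \eqref{eq:identify}. It remains to show $W_JE_J\lesssim B$. By \eqref{A2} and \eqref{eq:h} there is an integer $1\le\ell\lesssim1$ such that $2d_J\le d_{J-\ell}$ on $V_{J-\ell}$ whenever $J>\ell$. Let $k=\max\{1,J-\ell\}$. Then $h_k\simeq h_J$, and so $W_J(C_J-C_k)\lesssim B$. By \eqref{eq:F} and \eqref{eq:mono},
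\[
\norm{F_Jf}^2\lesssim d_J((C_J-C_k)f)+d_J(C_kf)\le((C_J-C_k)f,f)+d_J(C_kf).
\]
If $J>\ell$, then $d_J(C_kf)\le d_k(C_kf)-d_J(C_kf)\le((C_J-C_k)f,f)$. If $J\le\ell$, then $k=1$, and
\[
W_Jd_J(C_1f)\lesssim h_1^{2s}\norm{F_1f}^2\lesssim h_1^{2+2s}|Q_1f|_1^2\lesssim(A_1^{-s}Q_1f,f).
\]
In either case $W_J\norm{F_Jf}^2\lesssim(Bf,f)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\eps>0$, and call $(s,\beta)$ admissible if
\[
0\le s\le1\ \text{ and }\ |\beta|\le1-s,\qquad\text{or}\qquad s<0\ \text{ and }\ |s|+|\beta|\le1-\eps .
\]
\begin{enumerate}[(i)]
\item On every hierarchy and for every $s\in[-1,1]$,
\[
A_h^{-s}\lesssim B_h^s\lesssim\min\Big\{J,\frac1{1+s}\Big\}A_h^{-s}.
\]
\item Under midpoint refinement, and with $m=1$, every admissible pair satisfies
\begin{equation}\label{eq:main}
\norm{B_{h,m}^sv}_{\beta+s,h}\simeq\norm v_{\beta-s,h},\qquad v\in V_h .
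\end{equation}
\item On every hierarchy, in any dimension, there is an $m_0\lesssim1$ such that, for all $m\ge m_0$ and all admissible pairs, $B_{h,m}^s$ is SPD and \eqref{eq:main} holds.
\end{enumerate}
The constants and $m_0$ are independent of $J$, $h$, $s$ and $\beta$. They depend on $\eps$ only in (ii) and (iii), and only for $s<0$.
\end{theorem}

\begin{proof}
All the Sobolev indices involved lie in $[-1,1]$, so by \eqref{eq:norm-eq} we may replace $A_h$ by $L$.

(i) The lower bound is Lemma \ref{lem:coercive}. By \eqref{eq:identify}, $(B_h^sf,f)\lesssim|f|_{-s}^2+\sum_kh_k^{2s}\norm{F_kf}^2$. The upper bound now follows from \eqref{eq:analysis} with $\sigma=-s$.

(ii) By Lemmas \ref{lem:lumping} and \ref{lem:coercive}, Theorem \ref{thm:abstract} applies. For $s<0$ the claim is part (b) of that theorem. For $s\in[0,1]$ the data in \eqref{eq:identify} belong to Case M, uniformly in $s$. So part (a) gives $|B_h^sf|_1\simeq|f|_{1-2s}$, which is \eqref{eq:main} for $\beta=1-s$.

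To reach the remaining $\beta$, consider on the complexification of $V_h$ the operators
\[
X(z)=L^{(s+z)/2}B_h^sL^{(s-z)/2},\qquad z\in\mathbb{C}.
\]
Estimate \eqref{eq:main} says that $X(\beta)$ and $X(\beta)^{-1}$ are uniformly bounded. Both $X(z)$ and $X(z)^{-1}$ are entire in $z$, and their norms depend only on $\operatorname{Re}z$. We have just bounded them for $\operatorname{Re}z=1-s$. Since $X(-\beta)=X(\beta)^*$ for real $\beta$, the same bounds hold for $\operatorname{Re}z=s-1$. By the three lines theorem they hold in between.

(iii) We use Case M if $s\ge0$ and Case P if $s<0$. Lemma \ref{lem:upper} does not require \eqref{A3}. It provides an $m_0\lesssim1$ such that $|\E_mf|_\rho\le\frac12|L^{-s}f|_\rho$ for $m\ge m_0$. Hence $|B_{h,m}^sf|_\rho\simeq|L^{-s}f|_\rho$. Moreover $\E_mL^s$ has spectral radius at most $\frac12$, so $B_{h,m}^s\ge\frac12L^{-s}$. This proves the claim for $s<0$, and for $s\ge0$ with $\beta=1-s$. The three lines argument gives the rest.
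\end{proof}

\begin{rem}
For $s>0$, Theorem \ref{thm:abstract}(b) reaches beyond $H^1$. Consider the Laplacian itself, $s=1$, under midpoint refinement. Then $\mu\ge\frac14$ and $\beta_*(1)\ge\log_2\frac74>\frac12$. For fixed $\T_1$ and $1\le\rho<\frac32$, the norm $|\cdot|_\rho$ is equivalent on $V_h$ to the norm of $H^\rho(\Omega)$, uniformly in $J$ \cite{Oswald}. Hence
\[
\norm{B_h^1v}_{H^{1+\beta}(\Omega)}\simeq\norm v_{\beta-1,h},\qquad0\le\beta<\tfrac12,
\]
with constants depending on $\beta$ and $\T_1$. The limit $\frac12$ cannot be improved, since $V_h\not\subset H^{3/2}(\Omega)$.
\end{rem}

\section{Product preconditioners when $s\in[-1,0]$}\label{sec:negative}

The bound in Theorem \ref{thm:main}(i) deteriorates as $s\to-1$. The product construction of \cite[Section 5]{BKM} removes this loss.

\begin{corollary}\label{cor:product}
Let $m=1$ under midpoint refinement, or let $m\ge m_0$ on a general hierarchy. Then, uniformly in $s\in[-1,0]$ and with $t=(1+s)/2$,
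\[
B_{h,m}^tA_hB_{h,m}^t\simeq A_h^{-s}.
\]
\end{corollary}

\begin{proof}
The pair $(t,1-t)$ is admissible and $t\ge0$. So \eqref{eq:main} gives
\[
(B_{h,m}^tA_hB_{h,m}^tv,v)=\norm{B_{h,m}^tv}_{1,h}^2\simeq\norm v_{1-2t,h}^2=(A_h^{-s}v,v).\qedhere
\]
\end{proof}

We turn to the unmodified operator of \cite{BKM}. With $\mat M_k$ and $\mat A_k$ the mass and stiffness matrices on level $k$, it is
\[
\hat B_h^tf=A_1^{-t}Q_1f+\sum_{k=2}^J\sum_i\frac{(f,\phi_k^i)}{(\mat M_k)_{ii}^{1-t}(\mat A_k)_{ii}^t}\,\phi_k^i,\qquad0\le t\le1 .
\]
Since $(\mat M_k)_{ii}=\frac2{n+2}(1,\phi_k^i)$, the term on level $k\geq2$ has the nodal values
\begin{equation}\label{eq:nodal}
\frac{n+2}2\Big(\frac{(\mat M_k)_{ii}}{(\mat A_k)_{ii}}\Big)^t(C_kf)(z_k^i).
\end{equation}
We call a hierarchy \emph{uniform} if it is obtained by midpoint refinement and $(\mat M_k)_{ii}=ah_k^2(\mat A_k)_{ii}$, with $a$ independent of $i$ and $k$. Necessarily $a\simeq1$. Examples are equidistant partitions of an interval, as used in \cite[Section 7.1]{BKM}, and planar meshes whose elements are translates of $\pm\tau$ for a single triangle $\tau$.

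\begin{theorem}\label{thm:original}
Let the hierarchy be uniform, let $t\in[0,1]$, and put $s=2t-1$ and $\Theta=\min\{J,1/t\}$. Then
\begin{equation}\label{eq:hyp}
\norm v_{\beta-t,h}\lesssim\norm{\hat B_h^tv}_{\beta+t,h}\lesssim\Theta\norm v_{\beta-t,h},\qquad v\in V_h,\quad|\beta|\le1-t .
\end{equation}
Moreover, $K(\hat B_h^tA_h^t)\simeq\Theta$ and $K(\hat B_h^tA_h\hat B_h^tA_h^s)\simeq\Theta^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:nodal}, $\hat B_h^t$ has the form \eqref{eq:B-additive} with
\[
w_k=\tfrac{n+2}2a^th_k^{2t}\quad(k\ge2),\qquad w_1=0,\qquad\Lambda_1=A_1^{-t}+W_2I .
\]
Thus $\Lambda=A_1^{-t}Q_1+\sum_{k\ge2}w_kQ_k$, and $\mu\Lambda\le\hat B_h^t\le\Lambda$. For $2\le j\le k$ we have $w_k\le W_k$, so
\[
\frac{W_j}{W_k}\le1+\sum_{i=j}^{k-1}\frac{w_i}{w_k}\le\frac43\,4^{k-j}.
\]
We are therefore in Case M, and Theorem \ref{thm:abstract}(a) gives $\hat B_h^tA_h\hat B_h^t\simeq\Lambda L\Lambda$.

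The operators $\Lambda$ and $L$ commute. On the range of $D_k$, $k\ge2$, which is nonzero, $\Lambda L^t$ is multiplication by
\[
W_kh_k^{-2t}\simeq\sum_{i=0}^{J-k}4^{-ti}\simeq\min\{J-k+1,1/t\}.
\]
On $V_1$ it equals $I+W_2A_1^t$, which lies between $I$ and a multiple of $\Theta I$. So the extreme eigenvalues of $\Lambda L^t$ are comparable to $1$ and $\Theta$. Since $\Lambda L\Lambda L^s=(\Lambda L^t)^2$, this gives both condition numbers, and also \eqref{eq:hyp} for $\beta=1-t$. The other values of $\beta$ follow by the three lines argument in the proof of Theorem \ref{thm:main}.
\end{proof}

As $\Theta\le J$, estimate \eqref{eq:hyp} proves the hypothesis \cite[(5.7)]{BKM} on uniform hierarchies. The theorem also confirms, up to constants, the squaring of the condition number observed in \cite[Section 7.1]{BKM}. Without uniformity, the factor in \eqref{eq:nodal} can jump across coarse element boundaries, and both conclusions can fail.

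\begin{proposition}\label{prop:counter}
Let $\Omega=(0,3)$ and $\T_1=\{(0,1),(1,3)\}$, with midpoint refinement and $h_k=2^{1-k}$. Fix $s\in(-1,-\frac12]$ and let $t=(1+s)/2$. Then $K(\hat B_h^tA_h^t)$ is bounded independently of $J$. However, there is a $c_s>0$ such that, for all large $J$,
\[
K(\hat B_h^tA_h\hat B_h^tA_h^s)\ge c_s\begin{cases}h^{2s+1},&-1<s<-\frac12,\\ J,&s=-\frac12 .\end{cases}
\]
For $s<-\frac12$, the bound $\norm{\hat B_h^tv}_{1,h}\le cJ\norm v_{1-2t,h}$ does not hold with any $c$ independent of $J$.
\end{proposition}

\begin{proof}
In this proof constants may depend on $t\in(0,\frac14]$. The term of $\hat B_h^t$ on level $k\ge2$ is spectrally equivalent to $h_k^{2t}Q_k$. Summing the geometric series gives $\hat B_h^t\simeq L^{-t}\simeq A_h^{-t}$, which is the first claim.

At a vertex between elements of lengths $\ell_1$ and $\ell_2$ we have $(\mat M_k)_{ii}/(\mat A_k)_{ii}=\ell_1\ell_2/3$. Let $f\in V_2$ be equal to $1$ on $[\frac12,2]$, and let $v_k$ be the term of $\hat B_h^tf$ on level $k\ge3$. Then $C_kf=1$ at all vertices in $[\frac34,1]$. By \eqref{eq:nodal}, with $b=\frac32\,3^{-t}$, the function $v_k$ equals $bh_k^{2t}$ on $[\frac34,1-h_k]$ and $2^tbh_k^{2t}$ at $x=1$.

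Let $3\le l\le J$. On the interval $(1-h_l,1-h_l/2)$ all the $v_k$ are nondecreasing, and $v_l$ has slope $b(2^t-1)h_l^{2t-1}$. These intervals are disjoint, so
\[
\Big\Vert\sum_{k=3}^Jv_k'\Big\Vert^2\gtrsim\sum_{l=3}^Jh_l^{4t-1}=\sum_{l=3}^Jh_l^{2s+1}.
\]
The terms on levels $1$ and $2$ do not depend on $J$, and $\norm f_{1-2t,h}\lesssim1$ by \eqref{eq:norm-eq}. Thus, for large $J$,
\[
\norm{\hat B_h^tf}_{1,h}^2\gtrsim\Big(\sum_{l=3}^Jh_l^{2s+1}\Big)\norm f_{1-2t,h}^2 .
\]
This proves the last claim, and it bounds the largest eigenvalue of $\hat B_h^tA_h\hat B_h^tA_h^s$ from below. Finally, if $g\ne0$ lies in the range of $D_J$, then only level $J$ contributes to $\hat B_h^tg$. So $\norm{\hat B_h^tg}_{1,h}\lesssim h^{2t-1}\norm g\simeq\norm g_{1-2t,h}$, and the smallest eigenvalue is bounded from above.
\end{proof}

Corollary \ref{cor:product} applies to this hierarchy with $m=1$. For fixed $t>0$, the operators $B_h^t$ and $\hat B_h^t$ are spectrally equivalent and have the same cost, but only the first gives an optimal product here.

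\section{Implementational concerns}\label{sec:impl}

Following \cite[Section 6]{BKM}, we represent a preconditioner by the matrix that takes the vector of moments $(f,\phi_J^i)$ to the vector of nodal values of the result. Let $\mat I_k$ be the prolongation matrix from level $k$ to level $J$, and let $\bar{\mat M}_k=\frac{n+2}2\operatorname{diag}\mat M_k$. Then $C_k$ is represented by $\mat I_k\bar{\mat M}_k^{-1}\mat I_k^\top$, and $B_h^s$ by
\[
\mat B_h^s=\mat I_1\big(\mat U\mat\Sigma^{-s}\mat U^\top-h_2^{2s}\bar{\mat M}_1^{-1}\big)\mat I_1^\top
+\sum_{k=2}^{J-1}\big(h_k^{2s}-h_{k+1}^{2s}\big)\mat I_k\bar{\mat M}_k^{-1}\mat I_k^\top+h_J^{2s}\bar{\mat M}_J^{-1}.
\]
Here $\mat A_1\mat U=\mat M_1\mat U\mat\Sigma$, with $\mat\Sigma$ diagonal and $\mat U^\top\mat M_1\mat U=\mat I$, is the eigenvalue problem on the coarsest level. For $s<0$ the coefficients in the middle sum are negative, but $\mat B_h^s$ remains positive definite by Lemma \ref{lem:coercive}.

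Since $C_{k,m}=\sum_{i=0}^{m-1}E_k^iC_k$, the matrix of $B_{h,m}^s$ is obtained by replacing each $\bar{\mat M}_k^{-1}$ by
\[
\sum_{i=0}^{m-1}\big(\mat I-\bar{\mat M}_k^{-1}\mat M_k\big)^i\,\bar{\mat M}_k^{-1}.
\]
If restrictions and prolongations are applied one level at a time, then by \eqref{eq:h} an application of $B_{h,m}^s$ costs $O(m\dim V_h)$ operations in addition to the coarse solve. The product in Corollary \ref{cor:product} needs two such applications and one multiplication by the stiffness matrix.

\end{document}
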